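\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\nc}[1]{\|#1\|_c}

\title{\LARGE\bfseries Concentration of Contractive Stochastic Approximation:\\ A Short Pathwise Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the maximal concentration bound of Chen, Maguluri, and Zubeldia for stochastic approximation (SA) with multiplicative noise and an operator that is contractive in an arbitrary norm. Dividing the noise by its state-dependent scale produces a martingale with bounded increments. Because the scale changes slowly, one summation by parts bounds the error in terms of this martingale on every sample path. The only probabilistic input is then the Azuma--Hoeffding inequality, and the iterates need no smooth Lyapunov function, bootstrapping, truncation, or projection. The proof also gives a sharper bound: the term of order $k^{-1/2}$ is sub-Gaussian, with an iterated logarithm as the price of uniformity in time, and the Weibull tail is confined to a term of order $k^{-1}$.
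\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic approximation \cite{RM} computes the fixed point $x^*$ of an operator $\bar F:\mathbb{R}^d\to\mathbb{R}^d$ from noisy evaluations $F(\cdot,Y_k)$. From a deterministic $x_0$, it iterates
\begin{align}\label{eq:SA}
x_{k+1}=x_k+\alpha_k(F(x_k,Y_k)-x_k),\qquad \alpha_k=\frac{\alpha}{k+h}.
\end{align}
In reinforcement learning, $\bar F$ is often a $\gamma_c$-contraction in a non-smooth norm $\nc{\cdot}$. The noise is often multiplicative, meaning that its norm is bounded only by $\sigma(1+\nc{x_k})$. If $D=\sigma+\gamma_c-1$ is positive, an unlucky run of samples can make the iterates grow polynomially.

The main theorem of Chen, Maguluri, and Zubeldia \cite[Section 2.1]{CMZ} shows that the trajectory concentrates nevertheless. With probability at least $1-\delta$, the squared error is $\tilde{\mathcal{O}}(\log^m(1/\delta)/k)$ for all $k$ at once, where $m=\lceil 2\alpha D\rceil+1$ if $D>0$ and $m=1$ otherwise. The stepsizes do not depend on $\delta$. This paper makes two contributions.

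\begin{itemize}
\item \textit{A Simpler Proof.} We derive that theorem (Theorem \ref{thm:CMZ} below) from a deterministic inequality and the Azuma--Hoeffding inequality. The proof covers all three signs of $D$, every norm, every starting time $K$, and all stepsizes that the theorem allows.
\item \textit{A Sharper Bound.} The same argument yields Theorem \ref{thm:sharp}. For $D>0$ and $\lambda=1+\log(1/\delta)$, it bounds the error, simultaneously for all $k\geq 3$, by a constant times
\begin{align*}
\sqrt{\frac{\lambda+\log\log k}{k}}+\frac{\min(k,\lambda)^{1+\alpha D}}{k}.
\end{align*}
\end{itemize}

\subsection{Challenges \& Our Techniques}

The difficulty is a circular dependence. To apply a concentration inequality to the noise one needs a bound on the iterates, and that bound is what one is trying to prove. Earlier proofs resolve this probabilistically: they assume or enforce a bound, prove concentration under it, and then account for its failure. We resolve it with a linear inequality that holds on each sample path.

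\textit{Step 1: Normalizing the Noise.} Write the noise as $\sigma r_k\xi_k$, where $r_k=1+\nc{x^*}+\nc{x_k-x^*}$. However large the iterates become, $S_k=\sum_{i<k}\xi_i$ is a martingale with increments of norm at most one.

\textit{Step 2: A Pathwise Bound.} The coefficient of $\xi_k$ in Eq.~\eqref{eq:SA} is a scalar whose relative change in one step is $\mathcal{O}(1/k)$. Summation by parts therefore bounds the error by a transient plus $\mathcal{O}(W_k/k)$, where $W_k=\max_{i\leq k}r_{i-1}\nc{S_i}$. Once the sample mean $S_i/i$ is below a fixed constant, substituting this bound into $r_{i-1}$ costs only $W_k/2$, which can be absorbed. Before that time, the worst-case bound on $r_{i-1}$ suffices.

\textit{Step 3: Concentration of a Bounded Martingale.} By the Azuma--Hoeffding inequality, the sample mean stays small after $\mathcal{O}(\lambda)$ steps. The Weibull exponent records how much the iterates can grow in that many steps.

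\subsection{Related Literature}

\textit{Smooth Lyapunov Functions.} The proof in \cite{CMZ} smooths the norm with the generalized Moreau envelope of \cite{CMSS}, derives a recursion for a modified moment-generating function, builds an exponential supermartingale, and bootstraps $m$ times. Its starting point is an elementary worst-case bound, which we also use and reprove (Lemma \ref{le:worst}). Agrawal, Maguluri, and Zubeldia \cite{AMZ} keep the smoothing and the moment-generating functions, and replace the bootstrapping by a coupling with a projected algorithm. They treat Markovian noise and general stepsizes, which we do not. The removal of the ceiling from $m$ is due to them. Their maximal bound contains $\log k$, and its improvement is left open in \cite[Remark 3]{AMZ}.

\textit{Elementary Approaches.} The closest work, and the simplest earlier argument we know, is that of Chandak \cite{Chandak}. Following Bravo and Cominetti \cite{BC}, it avoids smoothing by subtracting an averaged noise sequence from the iterate. Our auxiliary sequence $z_k$ is a variant of this device. The noise averaged in \cite{Chandak} is unbounded, so it is truncated on good events, which are then controlled by a probabilistic induction. The result requires $\alpha\geq 4/(1-\gamma_c)$, and either $h$ or the starting time must grow with $\log(1/\delta)$. It therefore does not contain Theorem \ref{thm:CMZ}. Pham, Rinaldo, and Sarkar \cite{PRS} prove iterated-logarithm bounds for a class of scalar recursions, with stepsizes that depend on $\delta$ in their general theorem.

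\textit{Sample-Path Analysis.} Relating SA to averages of its noise by deterministic arguments is classical in the asymptotic theory \cite{WCK,CWK}. Rescaling the noise by the size of the iterates also has precedents. Tsitsiklis \cite{Tsi} and Karandikar and Rao \cite{KR} divide by a running maximum to prove almost sure boundedness and convergence. We divide by the current size and use its slow variation to obtain a finite-time inequality, which makes truncation unnecessary. The union bound over dyadic times in Section \ref{subsec:prob} is the standard one behind iterated-logarithm inequalities \cite{DR}.

Section \ref{sec:main} states the results, Sections \ref{sec:proof-sharp} and \ref{sec:proof-CMZ} prove them, and Section \ref{sec:conclusion} concludes.

\section{Main Results}\label{sec:main}

Let $\mathcal{F}_k$ be the $\sigma$-algebra generated by $Y_0,\dots,Y_{k-1}$. We work under the three assumptions of \cite{CMZ}.

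\begin{assumption}\label{as:contraction}
For some $\gamma_c\in[0,1)$, we have $\nc{\bar F(x)-\bar F(x')}\leq\gamma_c\nc{x-x'}$ for all $x,x'\in\mathbb{R}^d$.
\end{assumption}

\begin{assumption}\label{as:unbiased}
For every $k\geq0$, $\mathbb{E}[F(x_k,Y_k)\mid\mathcal{F}_k]=\bar F(x_k)$ almost surely (a.s.).
\end{assumption}

\begin{assumption}\label{as:multi}
For some $\sigma>0$ and every $k\geq 0$, $\nc{F(x_k,Y_k)-\bar F(x_k)}\leq\sigma(1+\nc{x_k})$ a.s.
\end{assumption}

Assumption \ref{as:contraction} is used only with $x'=x^*$, so pseudo-contractions are covered too. We need the following condition on the stepsizes, which implies $h\geq\alpha>1$ and $\alpha_k\leq1$.

\begin{condition}\label{con:step}
The parameters satisfy $\alpha>1/(1-\gamma_c)$ and $h\geq\alpha$.
\end{condition}

The geometry of the norm enters through one number. Let $\kappa\geq0$ be any constant such that every $\mathbb{R}^d$-valued martingale with $S_0=0$ and $\nc{S_{i+1}-S_i}\leq1$ satisfies
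\begin{align}\label{eq:AH}
\mathbb{P}\Big(\max_{i\leq N}\nc{S_i}>t\Big)\leq\exp\Big(\kappa-\frac{t^2}{8N}\Big),\qquad\forall\,N\geq1,\ t\geq0.
\end{align}
As we recall in Section \ref{subsec:prob}, one can take $\kappa=d\log5$ for any norm and $\kappa=\log(2d)$ for the $\ell_\infty$-norm.

\subsection{The Maximal Concentration Bound}

Recall that $D=\sigma+\gamma_c-1$, and let $\Lambda_k=\log\frac{k-1+h}{h-1}$.

\begin{theorem}[Chen, Maguluri, and Zubeldia]\label{thm:CMZ}
Let Assumptions \ref{as:contraction}--\ref{as:multi} hold and let $x_0\neq x^*$. Fix $D_0\in(0,2(1-\gamma_c)]$, $\alpha>2/D_0$, and $h\geq\alpha$. With $c_2=h$, $c_3=\kappa+3$, and $c_4=2$, define
\begin{align*}
Q_{K,k}(\delta)=\log\Big(\frac1\delta\Big)+c_2\Big(\frac{h}{K+h}\Big)^{\alpha D_0/2-1}+c_3+c_4\log\Big(\frac{k-1+h}{K-1+h}\Big).
\end{align*}
There are constants $c_1,c_1',c_1''$ such that, for every $\delta\in(0,1)$ and $K\geq0$, the following holds with probability at least $1-\delta$ for all $k\geq K$.
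\begin{enumerate}[(1)]
\item If $D>0$ and $m=\lceil2\alpha D\rceil+1$, then
\begin{align*}
\nc{x_k-x^*}^2\leq\frac{c_1\alpha\nc{x_0-x^*}^2}{k+h}\,Q_{0,k}(\delta/m)^{m-1}\,Q_{K,k}(\delta/m).
\end{align*}
\item If $D=0$ and $k\geq1$, then
\begin{align*}
\nc{x_k-x^*}^2\leq\frac{c_1'\alpha\nc{x_0-x^*}^2}{k+h}\,\Lambda_k^2\,Q_{K,k}(\delta).
\end{align*}
\item If $D<0$, then
\begin{align*}
\nc{x_k-x^*}^2\leq\frac{c_1''\alpha\nc{x_0-x^*}^2}{k+h}\,Q_{K,k}(\delta).
\end{align*}
\end{enumerate}
\end{theorem}

In \cite{CMZ}, $D_0$ is a particular number in $(0,2(1-\gamma_c)]$ determined by the smoothing, and $h$ must satisfy $h\geq\alpha$ along with further lower bounds. Our hypotheses are thus weaker. The restrictions $x_0\neq x^*$ and, in Part (2), $k\geq1$ are implicit in \cite{CMZ}, because the right-hand side vanishes otherwise.

As in \cite{CMZ}, the constants depend on the problem but not on $\delta$, $K$, or $k$. Their values, given in Section \ref{sec:proof-CMZ}, differ from those of \cite{CMZ}. We have not optimized their dependence on $\alpha$, $\gamma_c$, and $\sigma$, which can be worse. The dependence on the dimension is retained: it enters only through the additive term $\kappa$, and Appendix \ref{ap:kappa} shows that $\kappa$ can be taken to be the smoothness constant appearing in \cite{CMZ}.

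\subsection{A Bound with a Sub-Gaussian Leading Term}

Theorem \ref{thm:CMZ} will follow from a more precise estimate. Let $r_0=1+\nc{x^*}+\nc{x_0-x^*}$, write $k\wedge n=\min(k,n)$, and define
\begin{align*}
A=\frac{2\alpha(3+\sigma)^2}{1-\gamma_c-1/\alpha},\qquad
B_k=\begin{cases}
r_0(1+1/D)e^{\alpha D\Lambda_k},&D>0,\\
r_0(1+\alpha\Lambda_k),&D=0,\\
r_0/|D|,&D<0.
\end{cases}
\end{align*}
Under Condition \ref{con:step} we have $A>1$. Since $D>-1$, we also have $r_0\leq B_0\leq B_1\leq\cdots$.

\begin{theorem}\label{thm:sharp}
Let Assumptions \ref{as:contraction}--\ref{as:multi} and Condition \ref{con:step} hold. Given $\delta\in(0,1)$ and $K\geq0$, set
\begin{align*}
n=\Big\lceil32A^2\Big(\kappa+\log\frac{64A^2}{\delta}\Big)\Big\rceil,\qquad
H_k=\kappa+\log\frac2\delta+2\log\Big(2+\log_2\frac{k+h}{K+h}\Big).
\end{align*}
With probability at least $1-\delta$, every $k\geq K$ satisfies
\begin{align}\label{eq:sharp}
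\nc{x_k-x^*}\leq\nc{x_0-x^*}\Big(\frac{h}{k+h}\Big)^{\alpha(1-\gamma_c)}+8Ar_0\sqrt{\frac{H_k}{k+h}}+\frac{A\,(k\wedge n)\,B_{k\wedge n}}{k+h}.
\end{align}
\end{theorem}

The three regimes differ only in the last term. Suppose that $D>0$, and recall that $\lambda=1+\log(1/\delta)$. Up to constants, the sub-Gaussian term dominates once $k\geq\lambda^{1+2\alpha D}$. Taking $K=k$ gives $(k+h)\nc{x_k-x^*}^2=\mathcal{O}(\lambda^{1+2\alpha D})$ at every fixed time, with no logarithmic factor in $k$. By the example in \cite[Section 2.2]{CMZ}, the exponent $1+2\alpha D$ cannot be lowered in general.

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:proof-sharp}

\subsection{Normalizing the Noise}

For $k\geq0$, define
\begin{align*}
e_k=x_k-x^*,\qquad r_k=1+\nc{x^*}+\nc{e_k},\qquad\xi_k=\frac{F(x_k,Y_k)-\bar F(x_k)}{\sigma r_k},\qquad S_k=\sum_{i=0}^{k-1}\xi_i.
\end{align*}
The scale $r_k$ is $\mathcal{F}_k$-measurable and at least $1+\nc{x_k}$. By Assumptions \ref{as:unbiased} and \ref{as:multi}, $\{S_k\}$ is therefore a martingale, and $\nc{\xi_k}\leq1$ for all $k$ outside a null set, which we discard. With $g_k=\bar F(x_k)-x^*$ and $a_k=\sigma\alpha_kr_k$, Eq.~\eqref{eq:SA} becomes
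\begin{align}\label{eq:rec}
e_{k+1}=(1-\alpha_k)e_k+\alpha_kg_k+a_k\xi_k,\qquad\nc{g_k}\leq\gamma_c\nc{e_k},\qquad\nc{\xi_k}\leq1.
\end{align}
Until Section \ref{subsec:prob}, we fix a sample path and use only Eq.~\eqref{eq:rec} and Condition \ref{con:step}.

\begin{lemma}\label{le:worst}
For all $k\geq0$, we have $r_k\leq B_k$.
\end{lemma}

\begin{proof}
Taking norms in Eq.~\eqref{eq:rec} gives $r_{k+1}\leq(1+D\alpha_k)r_k+\alpha_kr_0$. Also, $\sum_{i<k}\alpha_i\leq\alpha\Lambda_k$. For $D=0$, sum the recursion. For $D\neq0$, rewrite it as $r_{k+1}+r_0/D\leq(1+D\alpha_k)(r_k+r_0/D)$. If $D>0$, iterate and use $1+x\leq e^x$. If $D<0$, the quantity $r_k+r_0/D$ starts negative and stays negative.
\end{proof}

\subsection{A Pathwise Bound}

Let $M_k=\max_{i\leq k}\nc{S_i}$ and $W_k=\max_{1\leq i\leq k}r_{i-1}\nc{S_i}$, with $W_0=0$. Let
\begin{align}\label{eq:P}
P_k=\prod_{i=0}^{k-1}(1-(1-\gamma_c)\alpha_i)\leq\Big(\frac{h}{k+h}\Big)^{\alpha(1-\gamma_c)},
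\end{align}
where the inequality follows from $\sum_{i<k}\alpha_i\geq\alpha\log\frac{k+h}{h}$. The next proposition is the key step.

\begin{proposition}\label{prop:path}
For all $k\geq0$, we have $\nc{e_k}\leq P_k\nc{e_0}+AW_k/(k+h)$.
\end{proposition}

\begin{proof}
We first check that $a_k$ varies slowly. For $k\geq1$, Eq.~\eqref{eq:rec} gives
\begin{align*}
|r_k-r_{k-1}|\leq\nc{e_k-e_{k-1}}\leq(2+\sigma)\alpha_{k-1}r_{k-1}.
\end{align*}
Since $\alpha_{k-1}-\alpha_k=\alpha_k\alpha_{k-1}/\alpha$ and $\alpha>1$, it follows that
\begin{align}\label{eq:slow}
|a_k-a_{k-1}|\leq\sigma(\alpha_{k-1}-\alpha_k)r_{k-1}+\sigma\alpha_k|r_k-r_{k-1}|\leq(3+\sigma)\alpha_ka_{k-1}.
\end{align}

Now sum by parts by setting $z_k=e_k-a_{k-1}S_k$. (At $k=0$, every term containing $S_0$ or $W_0$ is read as zero.) The new noise term $a_k\xi_k$ cancels in $z_{k+1}$, leaving
\begin{align*}
z_{k+1}=(1-\alpha_k)z_k+\alpha_kg_k+(a_{k-1}-a_k-\alpha_ka_{k-1})S_k.
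\end{align*}
Using Eq.~\eqref{eq:slow} and $\nc{g_k}\leq\gamma_c\nc{z_k}+a_{k-1}\nc{S_k}$, and then $a_{k-1}\nc{S_k}\leq\sigma\alpha_{k-1}W_k$, we obtain
\begin{align}\label{eq:z}
\nc{z_{k+1}}\leq(1-(1-\gamma_c)\alpha_k)\nc{z_k}+\sigma(5+\sigma)\alpha_k\alpha_{k-1}W_k.
\end{align}
The constant $C=\sigma(5+\sigma)/(1-\gamma_c-1/\alpha)$ satisfies, for $k\geq 1$,
\begin{align*}
(1-(1-\gamma_c)\alpha_k)C\alpha_{k-1}+\sigma(5+\sigma)\alpha_k\alpha_{k-1}=C\alpha_{k-1}(1-\alpha_k/\alpha)=C\alpha_k.
\end{align*}
As $W_k$ is non-decreasing, induction on Eq.~\eqref{eq:z} gives $\nc{z_k}\leq P_k\nc{e_0}+C\alpha_{k-1}W_k$. Hence
\begin{align*}
\nc{e_k}\leq P_k\nc{e_0}+(C+\sigma)\alpha_{k-1}W_k.
\end{align*}
Finally, $\alpha_{k-1}\leq2\alpha/(k+h)$ for $k\geq1$, and $2\alpha(C+\sigma)\leq A$ because $\sigma(6+\sigma)\leq(3+\sigma)^2$.
\end{proof}

The quantity $W_k$ still involves the iterates. We remove them by applying Proposition \ref{prop:path} once more.

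\begin{lemma}\label{le:absorb}
If $\nc{S_i}\leq i/(2A)$ for all $i>n$, then $W_k\leq\max\{2r_0M_k,\,(k\wedge n)B_{k\wedge n}\}$ for all $k\geq0$.
\end{lemma}

\begin{proof}
Let $k\geq1$, and choose $1\leq i\leq k$ with $W_k=r_{i-1}\nc{S_i}$. If $i\leq n$, then $\nc{S_i}\leq i\leq k\wedge n$, and $r_{i-1}\leq B_{k\wedge n}$ by Lemma \ref{le:worst}. If $i>n$, Proposition \ref{prop:path} at time $i-1$ gives $r_{i-1}\leq r_0+AW_k/i$. Therefore
\begin{align*}
W_k\leq r_0M_k+AW_k\frac{\nc{S_i}}{i}\leq r_0M_k+\frac{W_k}{2},
\end{align*}
that is, $W_k\leq2r_0M_k$.
\end{proof}

\subsection{Concentration of a Bounded Martingale}\label{subsec:prob}

We use the Azuma--Hoeffding inequality \cite{Azuma,Hoeffding} in its standard maximal form. If $\{X_i\}$ is a real supermartingale and each $X_{i+1}$ lies in an $\mathcal{F}_i$-measurable interval of length $2$, then
\begin{align}\label{eq:scalar}
\mathbb{P}\Big(\max_{i\leq N}(X_i-X_0)\geq s\Big)\leq e^{-s^2/(2N)},\qquad\forall\,N\geq 1,\ s\geq0.
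\end{align}
Eq.~\eqref{eq:AH} follows in the usual way. By comparing volumes, the dual unit ball contains a $1/2$-net $\Phi$ with at most $5^d$ points, and then $\nc{x}\leq2\max_{\phi\in\Phi}\phi^\top x$ for all $x$. Applying Eq.~\eqref{eq:scalar} to each $\phi^\top S_i$ with $s=t/2$ gives Eq.~\eqref{eq:AH} with $\kappa=\log|\Phi|$. For the $\ell_\infty$-norm, use the $2d$ signed coordinate vectors as $\Phi$.

We apply Eq.~\eqref{eq:AH} twice. First, by the choice of $n$,
\begin{align*}
\mathbb{P}\Big(\exists\,i>n:\ \nc{S_i}>\frac{i}{2A}\Big)\leq\sum_{i>n}e^{\kappa-i/(32A^2)}\leq32A^2e^{\kappa-n/(32A^2)}\leq\frac\delta2.
\end{align*}
Second, with $N_j=\lfloor2^j(K+h)\rfloor$,
\begin{align*}
\mathbb{P}\Big(\exists\,j\geq1:\ M_{N_j}^2>8N_j\Big(\kappa+\log\frac{2j(j+1)}{\delta}\Big)\Big)\leq\sum_{j\geq1}\frac{\delta}{2j(j+1)}=\frac\delta2.
\end{align*}
Suppose that neither event occurs. Given $k\geq K$, take $j=1+\lfloor\log_2\frac{k+h}{K+h}\rfloor$. Then $k\leq N_j\leq2(k+h)$, so $M_k\leq4\sqrt{(k+h)H_k}$. Lemma \ref{le:absorb} now gives
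\begin{align*}
W_k\leq8r_0\sqrt{(k+h)H_k}+(k\wedge n)B_{k\wedge n}.
\end{align*}
Substituting this and Eq.~\eqref{eq:P} into Proposition \ref{prop:path} proves Eq.~\eqref{eq:sharp}.\qed

\section{Proof of Theorem \ref{thm:CMZ}}\label{sec:proof-CMZ}

Since $\alpha>2/D_0\geq1/(1-\gamma_c)$, Theorem \ref{thm:sharp} applies, and it remains to weaken Eq.~\eqref{eq:sharp}. Write $Q=Q_{K,k}(\delta)$ and $q=\kappa+3+\log(1/\delta)$, so that $1\leq q\leq Q$. Let $A_1=32A^2\log(64A^2)$, so that $n\leq A_1q$. For $k\geq K$, the three terms of Eq.~\eqref{eq:sharp} are controlled by
\begin{align*}
\Big(\frac{h}{k+h}\Big)^{2\alpha(1-\gamma_c)}&\leq\frac{h}{k+h}\Big(\frac{h}{K+h}\Big)^{\alpha D_0/2-1}\leq\frac{Q}{k+h},\\
H_k&\leq\kappa+\log\frac8\delta+\log_2\frac{k+h}{K+h}\leq Q,\\
(k\wedge n)^2&\leq n(k+h)\leq A_1Q(k+h).
\end{align*}
The first line uses $0<\alpha D_0/2-1\leq2\alpha(1-\gamma_c)-1$. The second uses $2\log(2+x)\leq\log4+x$ and $\frac{k+h}{K+h}\leq\frac{k-1+h}{K-1+h}$. Since $r_0\leq B_{k\wedge n}$, Eq.~\eqref{eq:sharp} implies
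\begin{align*}
\nc{e_k}^2\leq\frac{c_0\alpha\nc{e_0}^2}{k+h}\Big(\frac{B_{k\wedge n}}{r_0}\Big)^2Q,\qquad\text{where }c_0=\frac{(1+8A+A\sqrt{A_1})^2\,r_0^2}{\alpha\nc{e_0}^2}.
\end{align*}
The three parts correspond to the three cases in the definition of $B_k$.
\begin{enumerate}[(1)]
\item If $D>0$, use $B_{k\wedge n}\leq B_n$ and $e^{\Lambda_n}=1+\frac{n}{h-1}\leq(1+\frac{A_1}{\alpha-1})q$. Since $q^{2\alpha D}\leq Q_{0,k}(\delta/m)^{m-1}$ and $Q\leq Q_{K,k}(\delta/m)$, we can take $c_1=c_0(1+1/D)^2(1+\frac{A_1}{\alpha-1})^{2\alpha D}$.
\item If $D=0$ and $k\geq1$, then $\Lambda_k\geq1/h$, so $B_{k\wedge n}\leq B_k\leq r_0(h+\alpha)\Lambda_k$. We can take $c_1'=c_0(h+\alpha)^2$.\footnote{Only this prefactor depends on $h$. The form of Part (2) forces the dependence: as $h\to\infty$, we have $\Lambda_1\to0$ while $e_1\to e_0$. With $1+\Lambda_k$ in place of $\Lambda_k$, the constant $c_0\alpha^2$ works for all $k\geq0$.}
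\item If $D<0$, we can take $c_1''=c_0/D^2$.\qed
\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

For stepsizes of order $1/k$, the error of contractive SA with multiplicative noise is controlled on every sample path by two statistics of the normalized noise. These are the running maximum of its partial sums and the last time its sample mean exceeds a fixed constant. The first gives the sub-Gaussian term. The second, inserted into the worst-case bound, gives the Weibull tail.

\textit{Future Work.} Proposition \ref{prop:path} and Lemma \ref{le:absorb} do not use the martingale property. It would be interesting to apply them to Markovian noise, where the task is to control the partial sums of the normalized noise.

\begin{thebibliography}{99}
\small
\bibitem{AMZ} S. Agrawal, S. T. Maguluri, and M. Zubeldia (2026). Concentration of general stochastic approximation under heavy-tailed Markovian noise. arXiv:2605.20999.
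\bibitem{Azuma} K. Azuma (1967). Weighted sums of certain dependent random variables. \emph{T\^ohoku Mathematical Journal}, 19:357--367.
\bibitem{BC} M. Bravo and R. Cominetti (2024). Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds. \emph{SIAM Journal on Control and Optimization}, 62.
\bibitem{Chandak} S. Chandak (2026). Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach. arXiv:2607.17595.
\bibitem{CMSS} Z. Chen, S. T. Maguluri, S. Shakkottai, and K. Shanmugam (2020). Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes. \emph{Advances in Neural Information Processing Systems}, 33.
\bibitem{CMZ} Z. Chen, S. T. Maguluri, and M. Zubeldia (2025). Concentration of contractive stochastic approximation: Additive and multiplicative noise. \emph{Annals of Applied Probability}, 35:1298--1352. arXiv:2303.15740.
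\bibitem{CWK} E. K. P. Chong, I.-J. Wang, and S. R. Kulkarni (1999). Noise conditions for prespecified convergence rates of stochastic approximation algorithms. \emph{IEEE Transactions on Information Theory}, 45.
\bibitem{DR} D. A. Darling and H. Robbins (1967). Iterated logarithm inequalities. \emph{Proceedings of the National Academy of Sciences}, 57:1188--1192.
\bibitem{FRS} D. J. Foster, A. Rakhlin, and K. Sridharan (2018). Online learning: Sufficient statistics and the Burkholder method. \emph{Conference on Learning Theory}.
\bibitem{Hoeffding} W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30.
\bibitem{JN} A. Juditsky and A. Nemirovski (2008). Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813.
\bibitem{KR} R. L. Karandikar and B. V. Rao (2024). Stochastic approximation in infinite dimensions. arXiv:2402.17258.
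\bibitem{PRS} T. Pham, A. Rinaldo, and P. Sarkar (2025). Time-uniform concentration bounds for iterative algorithms. arXiv:2511.18273.
\bibitem{Pinelis} I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22:1679--1706.
\bibitem{RM} H. Robbins and S. Monro (1951). A stochastic approximation method. \emph{Annals of Mathematical Statistics}, 22:400--407.
\bibitem{Tsi} J. N. Tsitsiklis (1994). Asynchronous stochastic approximation and $Q$-learning. \emph{Machine Learning}, 16:185--202.
\bibitem{WCK} I.-J. Wang, E. K. P. Chong, and S. R. Kulkarni (1997). Weighted averaging and stochastic approximation. \emph{Mathematics of Control, Signals, and Systems}, 10:41--60.
\end{thebibliography}

\appendix

\section{The Dependence on the Dimension}\label{ap:kappa}

This appendix is not needed for the proofs above. It serves only to compare constants.

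The constants of \cite{CMZ} involve an auxiliary norm with $\ell_{cs}\|\cdot\|_s\leq\nc{\cdot}\leq u_{cs}\|\cdot\|_s$ such that $\frac12\|\cdot\|_s^2$ is $L$-smooth with respect to $\|\cdot\|_s$. Their $c_3$ and $c_4$ are proportional to a quantity $D_2\geq Lu_{cs}^2/\ell_{cs}^2$. The next lemma shows that this last ratio is an admissible $\kappa$. In particular, $\kappa=1$ works for every Euclidean norm. Inequalities of this kind are well known \cite{Pinelis,JN}, and the proof below is an instance of Burkholder's method (see \cite{FRS}).

\begin{lemma}
Eq.~\eqref{eq:AH} holds with $\kappa=Lu_{cs}^2/\ell_{cs}^2$.
\end{lemma}

\begin{proof}
The function $\psi(y)=u_{cs}^2\|y\|_s^2$ satisfies $\psi(y)\geq\nc{y}^2$ and $\psi(y+v)\leq\psi(y)+\nabla\psi(y)^\top v+\kappa\nc{v}^2$. For $j\geq0$, define
\begin{align*}
V_j(x)=\inf_{y\in\mathbb{R}^d}\Big\{\nc{x-y}+\sqrt{\psi(y)+\kappa j}\Big\}.
\end{align*}
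Then $V_j$ is $1$-Lipschitz in $\nc{\cdot}$, $V_j(x)\geq\nc{x}$, and $V_j(0)\leq\sqrt{\kappa j}$. For a fixed $y$, use $y+S_{i+1}-S_i$ as a candidate in the infimum defining $V_j(S_{i+1})$. Jensen's inequality gives
\begin{align*}
\mathbb{E}[V_j(S_{i+1})\mid\mathcal{F}_i]\leq\nc{S_i-y}+\sqrt{\psi(y)+\kappa(j+1)}.
\end{align*}
Taking the infimum over rational $y$ shows that $X_i=V_{N-i}(S_i)$, $0\leq i\leq N$, is a supermartingale. Moreover, $X_{i+1}$ is within distance $1$ of the $\mathcal{F}_i$-measurable number $V_{N-i-1}(S_i)$. For $t\geq\sqrt{\kappa N}$, Eq.~\eqref{eq:scalar} therefore yields
\begin{align*}
\mathbb{P}\Big(\max_{i\leq N}\nc{S_i}>t\Big)\leq\exp\Big(-\frac{(t-\sqrt{\kappa N})^2}{2N}\Big)\leq\exp\Big(\frac\kappa2-\frac{t^2}{4N}\Big),
\end{align*}
which implies Eq.~\eqref{eq:AH}. For smaller $t$, the right-hand side of Eq.~\eqref{eq:AH} exceeds one.
\end{proof}

\end{document}
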